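# Nonpolynomiality and the Choice of Order in Uniform Approximation by RBF Networks of Multidimensional Hankel Translates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous real function on $[0,\infty[^d$, of arbitrary growth. An order $\mu\in\,]-1/2,\infty[^d$ is called exceptional if, for some $c>0$, the Hankel translates of order $\mu$ of the scalar dilates of $f$ do not span a dense subspace of $C([0,c]^d)$. Every order is exceptional when $f$ is an even pseudopolynomial, that is, a finite sum of functions each of which is an even polynomial in one of the variables. We prove that any other $f$ has at most $\lfloor d/2\rfloor$ pairwise nonresonant exceptional orders. Here $\mu$ and $\nu$ are nonresonant if no nonempty set of coordinates of $\mu-\nu$ has an integer sum. The bound is attained. Moreover, the exceptional orders of such an $f$ lie in a locally finite union of hyperplanes. The sharp bound is also found for every group of diagonal dilations that contains a contraction.

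## 1. Introduction and Motivation

### 1.1. RBFNNs

A radial basis function neural network (RBFNN) on $\mathbb R^d$ is a finite sum

$$v(x)=\sum_k w_kK\big(r_k(x-y_k)\big),\tag{1}$$

with kernel $K$, weights $w_k$, centroids $y_k$, and smoothing factors $1/r_k>0$. The kernel is *universal* if these sums approximate every continuous function uniformly on compacta. Park and Sandberg [1] gave sufficient conditions for this. A continuous radial kernel is universal exactly when its profile is not an even polynomial; see Chen and Chen [2] for tempered profiles and Pinkus [3] for the general case. The corresponding theorem for ridge functions is due to Leshno et al. [4].

Without radial symmetry, nonpolynomiality is not enough, because the kernel may satisfy a homogeneous differential equation (cf. [3]). For instance, every network (1) built on $\cos x_1\cos x_2$ solves the wave equation. Hankel translations carry a free parameter, their order. This paper determines how many values of that parameter must be tried to remove obstructions of this kind.

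### 1.2. The Multidimensional Hankel Translation

Put $\Omega=\,]0,\infty[^d$ and $[d]=\{1,\dots,d\}$. All functions are real-valued. We use multi-index notation and write $rx=(r_1x_1,\dots,r_dx_d)$. For $\mu\in\,]-1/2,\infty[^d$ and $f\in C(\overline\Omega)$, let

$$(T^\mu_yf)(x)=C_\mu\int_{[0,\pi]^d}f(z_1,\dots,z_d)\prod_{i=1}^d\sin^{2\mu_i}\vartheta_i\,d\vartheta\qquad(x,y\in\overline\Omega),\tag{2}$$

where $z_i=(x_i^2+y_i^2-2x_iy_i\cos\vartheta_i)^{1/2}$ and $C_\mu$ makes $T^\mu_y1=1$. This is the one-dimensional translation of Delsarte [5] and Levitan [6], applied in each variable (cf. [7]).

If $\phi(x)=x^{\mu+1/2}f(x)$, the Hankel translate $(\tau_y\phi)(x)$ of [8] is a constant multiple of $(xy)^{\mu+1/2}(T_y^\mu f)(x)$. The weighted uniform norm of [8] then becomes the ordinary one. We work with $f$, so that one kernel can be used with different orders.

We also regard functions on $\overline\Omega$ as functions of $t_i=x_i^2/4$, and put $\partial_i=\partial/\partial t_i$ and $\theta_i=t_i\partial_i$. The Bessel operators are

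$$B_i^\mu=\frac{\partial^2}{\partial x_i^2}+\frac{2\mu_i+1}{x_i}\frac{\partial}{\partial x_i}=t_i\partial_i^2+(\mu_i+1)\partial_i=\partial_i(\theta_i+\mu_i).\tag{3}$$

Let $\mathscr D$ consist of the restrictions to $\overline\Omega$ of smooth, compactly supported functions of $t\in\mathbb R^d$. For $\mu\in\,]-1,\infty[^d$, set

$$\langle g,\psi\rangle_\mu=\int_\Omega g\,\psi\,t^\mu\,dt\qquad(g\in C(\overline\Omega),\ \psi\in\mathscr D).\tag{4}$$

Since $B_i^\mu=t_i^{-\mu_i}\partial_it_i^{\mu_i+1}\partial_i$, this operator is symmetric for (4) on smooth functions.

We shall use the following classical properties of (2); see [5, 6]. The function $(T_y^\mu f)(x)$ is continuous and symmetric in $(x,y)$. The operator $T_x^\mu$ preserves $\mathscr D$, commutes there with each $B_i^\mu$, and satisfies $\langle T^\mu_xg,\psi\rangle_\mu=\langle g,T^\mu_x\psi\rangle_\mu$. Finally, for $\psi\in\mathscr D$ and $n\in\mathbb N$, Delsarte's Taylor formula gives

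$$T_x^\mu\psi=\sum_{|\alpha|<n}b_\alpha x^{2\alpha}(B^\mu)^\alpha\psi+O(|x|^{2n})\qquad(x\to0),\tag{5}$$

where $b_\alpha=\prod_i\big(4^{\alpha_i}\alpha_i!\,(\mu_i+1)_{\alpha_i}\big)^{-1}$. The remainder is uniform on $\overline\Omega$ and is supported in a fixed compact set.

### 1.3. RBFNNs of Hankel Translates

Let $H$ be a subgroup of $\Omega$ under coordinatewise multiplication. *Throughout, $H$ is assumed to contain a contraction*, that is, a point of $]0,1[^d$. With $(\lambda_rf)(x)=f(rx)$, the networks of order $\mu$ form the space

$$\mathscr S_\mu(f,H)=\operatorname{span}\{T_y^\mu(\lambda_rf):y\in\Omega,\ r\in H\}.\tag{6}$$

The main case is the group $H_0=\{(r,\dots,r):r>0\}$, which gives one smoothing factor per node, as in (1). We call $\mu\in\,]-1/2,\infty[^d$ *universal* if (6) is dense in $C([0,c]^d)$ for all $c>0$, and *exceptional* otherwise.

For $d=1$, Marrero [8] proved that a continuous kernel defining an absolutely regular Hankel-transformable distribution is universal if, and only if, its profile $f$ is not an even polynomial. Further one-dimensional results appear in [9–11]. The final section of [8] proposes the multidimensional case as a problem. It also suggests that adjusting $\mu$ might improve the networks.

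We show that these two questions are linked. For $d\ge2$ and $H=H_0$, the nonpolynomiality criterion fails at every fixed order, and adjusting the order restores it.

### 1.4. Objectives

Three notions are needed.

(i) The space $\pi_d$ of *even pseudopolynomials* (cf. [12]) is spanned by the functions $x_i^{2k}g(x)$, where $i\in[d]$, $k\in\mathbb Z_+$, and $g\in C(\overline\Omega)$ does not depend on $x_i$. Thus $\pi_1$ is the space of even polynomials.

(ii) Two orders $\mu,\nu$ are *nonresonant* if
$$\sum_{i\in S}(\mu_i-\nu_i)\notin\mathbb Z\qquad(\emptyset\ne S\subset[d]).\tag{7}$$

(iii) Let $L(H)=\{\gamma\in\mathbb Z^d:r^\gamma=1\text{ for all }r\in H\}$. We denote by $\delta(H)$ the largest number of nonzero vectors of $L(H)$ with pairwise disjoint supports. Since $L(H_0)=\{\gamma:\sum_i\gamma_i=0\}$, we have $\delta(H_0)=\lfloor d/2\rfloor$.

Our main result is Theorem 10. *Given any $\delta(H)+1$ pairwise nonresonant orders, a continuous kernel $f$ has a universal order among them if, and only if, $f\notin\pi_d$. No list of $\delta(H)$ orders has this property.* The list is chosen independently of the kernel, and no growth or smoothness condition is imposed.

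With scalar smoothing factors, two nonresonant orders therefore suffice in dimensions two and three. Corollary 11 locates all the exceptional orders of a given kernel. Corollary 12 gives a consequence for the ordinary networks (1).

The density criterion for a single order (Proposition 6) is a Hankel analogue of those in [3], and it follows from the usual duality argument. The difficulty lies in comparing different orders. Their Bessel operators do not commute, and each exceptional order supplies a differential equation of unknown degree. Theorem 4 in Section 2 makes this comparison in a purely algebraic setting. Section 3 deals with the differential equations, and Section 4 combines the two.

The filtration used in Section 2 is the one familiar from Kashiwara's theorem on modules supported on a subvariety [13]. The change of order is a twist of the kind that underlies Katz's middle convolution [14]. No result from those theories is needed. The statement of Theorem 10 is reminiscent of the two-radius theorems of integral geometry [15]. We know of no earlier version of Theorem 4, or of Theorem 10 when $\delta(H)>0$.

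## 2. Bessel Operators of Different Orders

Let $\mathscr A$ be the real algebra generated by commuting invertible elements $u_1,\dots,u_d$ and commuting elements $B^0_1,\dots,B^0_d$, subject to $B_i^0u_j-u_jB_i^0=\delta_{ij}$. For $\omega\in\mathbb R^d$, put

$$B_i^\omega=B_i^0+\omega_iu_i^{-1}.$$

In Section 4 these will be the operators (3), with $u_i=\partial_i^{-1}$.

For $P\in\mathbb R[s]=\mathbb R[s_1,\dots,s_d]$, write $P_i=\partial P/\partial s_i$, and let $P^{(\gamma)}$ denote higher derivatives. Then

$$P(B^\omega)u_i=u_iP(B^\omega)+P_i(B^\omega),\tag{8}$$

$$P(B^{\omega+\kappa})=\sum_{\gamma\in\mathbb Z_+^d}\binom{\kappa}{\gamma}u^{-\gamma}P^{(\gamma)}(B^\omega)\qquad(\kappa\in\mathbb R^d).\tag{9}$$

Indeed, for $\kappa\in\mathbb Z_+^d$, (9) is the Leibniz formula for $u^{-\kappa}P(B^\omega)u^\kappa$, and both sides are polynomials in $\kappa$.

Fix a finite product set $\Lambda=\Lambda_1\times\dots\times\Lambda_d\subset\mathbb R^d$.

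**Definition 1.** A nonzero $\mathscr A$-module $M$ is *$\Lambda$-uniform* if for each $\omega\in\Lambda$ there is a prime ideal $\mathfrak p_\omega\subset\mathbb R[s]$, possibly zero, with the following properties.

(i) $P(B^\omega)$ is injective on $M$ if, and only if, $P\notin\mathfrak p_\omega$.

(ii) If $F\in M$ and all entries of $\beta\in\mathbb Z_+^d$ are large enough, then some power of $\mathfrak p_\omega$, acting through $B^\omega$, annihilates $u^\beta F$.

In this case we put $S_\omega=\{i\in[d]:P_i\notin\mathfrak p_\omega\text{ for some }P\in\mathfrak p_\omega\}$.

**Proposition 2.** *Every nonzero $\mathscr A$-module has a $\Lambda$-uniform submodule.*

*Proof.* For an element $F$ of the module, let

$$J_\omega(F)=\{P:P(B^\omega)^Nu^\beta F=0\text{ for some }N\in\mathbb N,\ \beta\in\mathbb Z_+^d\}.$$

By (8), $\beta$ can be increased at the cost of increasing $N$. Hence $J_\omega(F)$ is an ideal, it equals $J_\omega(u_i^{\pm1}F)$, and $J_\omega(F)\cap J_\omega(G)\subset J_\omega(F+G)$. If $e_i$ is the $i$th unit vector, then

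$$u^{\beta+e_i}B_i^\omega F=B_i^\omega u^{\beta+e_i}F-(\beta_i+1)u^\beta F,$$

so that $J_\omega(F)\subset J_\omega(B_i^\omega F)$. Consequently, $J_\omega(F)\subset J_\omega(aF)$ for all $a\in\mathscr A$.

Since $\mathbb R[s]$ is Noetherian and $\Lambda$ is finite, we can choose $F_0\ne0$ so that the tuple $(J_\omega(F_0))_{\omega\in\Lambda}$ is maximal for inclusion. Put $M=\mathscr AF_0$ and $\mathfrak p_\omega=J_\omega(F_0)$. Then $J_\omega(F)=\mathfrak p_\omega$ for every nonzero $F\in M$.

This gives (i), and it gives (ii) because $\mathfrak p_\omega$ is finitely generated. Products of injective operators are injective, so (i) shows that $\mathfrak p_\omega$ is prime. □

For the rest of this section, $M$ is $\Lambda$-uniform. An *$S$-polynomial* is a polynomial in the variables $s_i$ with $i\in S$.

**Lemma 3.** *Let $\omega,\omega'\in\Lambda$.*

(i) *If $P\in\mathfrak p_\omega$ is expanded in the variables $s_i$ with $i\notin S_\omega$, then its coefficients belong to $\mathfrak p_\omega$. For each $i\in S_\omega$ there is an $S_\omega$-polynomial $P\in\mathfrak p_\omega$ with $P_i\notin\mathfrak p_\omega$.*

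(ii) *If $\omega'$ agrees with $\omega$ on $S_\omega$, then $\mathfrak p_\omega$ and $\mathfrak p_{\omega'}$ contain the same $S_\omega$-polynomials. Moreover, $\mathfrak p_\omega\subset\mathfrak p_{\omega'}$ and $S_\omega\subset S_{\omega'}$.*

*Proof.* An ideal that is stable under $\partial/\partial s_i$ contains, together with $P$, the polynomial

$$P|_{s_i=0}=\sum_k\frac{(-s_i)^k}{k!}\frac{\partial^kP}{\partial s_i^k}.$$

Applying this to the derivatives of $P$ proves the first assertion of (i). Thus $\mathfrak p_\omega$ is generated by $S_\omega$-polynomials. If $\partial/\partial s_i$ mapped all these generators into $\mathfrak p_\omega$, it would preserve $\mathfrak p_\omega$. This proves the second assertion.

In (ii), $P(B^\omega)=P(B^{\omega'})$ for every $S_\omega$-polynomial $P$. Definition 1(i) gives the first claim, and the other two then follow from (i). □

**Theorem 4.** *For all $\mu,\nu\in\Lambda$,*

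$$\sum_{i\in S_\mu\cap S_\nu}(\mu_i-\nu_i)\in\mathbb Z.\tag{10}$$

*Proof.* Call $\omega\in\Lambda$ *terminal* if every element of $\Lambda$ that agrees with $\omega$ on $S_\omega$ has the same prime ideal as $\omega$. Among the elements that agree with $\mu$ on $S_\mu$, choose $\omega$ with $\mathfrak p_\omega$ maximal. By Lemma 3(ii), $\omega$ is terminal and $S_\mu\subset S_\omega$. In the same way, choose a terminal $\omega'$ that agrees with $\nu$ on $S_\nu$.

Put $\mathfrak p=\mathfrak p_\omega$ and $S=S_\omega$. Changing $\omega$ outside $S$, within $\Lambda$, preserves all these properties. We may therefore assume that $\kappa=\omega'-\omega$ vanishes outside $S$. Below, polynomials act through $B^\omega$ unless otherwise indicated.

*Step 1: Symbols.* Let $M_m=\{G\in M:\mathfrak p^{m+1}G=0\}$ for $m\ge0$, and let $M_m=0$ for $m<0$. Polynomials preserve $M_m$, and $\mathfrak pM_m\subset M_{m-1}$. By (8), $u_iM_m\subset M_{m+1}$.

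Let $\mathbb K$ be the field of fractions of $\mathbb R[s]/\mathfrak p$, and let $\bar P\in\mathbb K$ be the class of $P$. By Definition 1(i), $M_0$ is a torsion-free $\mathbb R[s]/\mathfrak p$-module. It therefore embeds in the $\mathbb K$-vector space $W=\mathbb K\otimes M_0$.

By Definition 1(ii), some $F\ne0$ is annihilated both by a power of $\mathfrak p$ and by a power of $\mathfrak p_{\omega'}$, the latter acting through $B^{\omega'}$. Let $n$ be the least integer with $F\in M_n$. Choose $p,q\in\mathfrak p$ such that

(a) $q^nF\ne0$;

(b) $\bar p_i\ne0$ for all $i\in S$;

(c) $\bar p_i\bar q_j\ne\bar p_j\bar q_i$ for every pair $i,j\in S$ for which this inequality holds for some choice of $p,q\in\mathfrak p$.

Each of these finitely many conditions requires a vector-valued polynomial function of $(p,q)$ to be nonzero. None of these functions vanishes identically; for (a), this follows from $\mathfrak p^nF\ne0$ by polarization. So the conditions can be met simultaneously in a suitable finite-dimensional real subspace of $\mathfrak p\times\mathfrak p$.

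With a new indeterminate $\zeta$, define

$$\sigma_m(G)=\frac{(q+\zeta p)^mG}{m!}\in W[\zeta]\qquad(G\in M_m,\ m\ge0),$$

and let $\sigma_m=0$ for $m<0$. The map $\sigma_m$ vanishes on $M_{m-1}$. Put $\ell_i=\bar q_i+\zeta\bar p_i$. For $G\in M_m$ we have

$$\sigma_m(PG)=\bar P\sigma_m(G),\qquad\sigma_{m+1}(u_iG)=\ell_i\,\sigma_m(G),\qquad\sigma_{m-1}(pG)=\frac{d}{d\zeta}\sigma_m(G),\tag{11}$$

where the second identity comes from (8). By (a), the polynomial $A=\sigma_n(F)$ is nonzero. By (b), $\ell_i=\bar p_i(\zeta-\zeta_i)$ for some $\zeta_i\in\mathbb K$ whenever $i\in S$.

*Step 2: The two prime ideals coincide.* Suppose $P\neq0$ and $P(B^{\omega'})F=0$. Let $\beta_i=\deg P$ for $i\in S$, and $\beta_i=0$ otherwise. Since $\kappa$ vanishes outside $S$, (9) gives

$$\sum_{0\le\gamma\le\beta}\binom\kappa\gamma u^{\beta-\gamma}P^{(\gamma)}F=0.\tag{12}$$

The term of index $\gamma$ lies in $M_{n+|\beta|-|\gamma|}$. Applying $\sigma_{n+|\beta|}$, we obtain $\ell^\beta\bar PA=0$. Hence $P\in\mathfrak p$.

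Every nonzero element of $\mathfrak p_{\omega'}$ has a power to which this argument applies, so $\mathfrak p_{\omega'}\subset\mathfrak p$. We have used only that $\omega$ and $\omega'$ are terminal. Exchanging their roles gives $\mathfrak p_{\omega'}=\mathfrak p$, and therefore $S_\nu\subset S_{\omega'}=S$.

*Step 3: Integer sums.* We may assume $S\ne\emptyset$, since otherwise (10) is trivial. By Step 2, (12) holds for $P=p^N$ with some $N\ge1$. For $|\gamma|\le N$,

$$P^{(\gamma)}\equiv\frac{N!}{(N-|\gamma|)!}\,(\nabla p)^\gamma p^{N-|\gamma|}\pmod{p^{N-|\gamma|+1}}.$$

Thus every term of (12) lies in $M_{n+|\beta|-N}$. The terms with $|\gamma|>N$, and the contributions of the remainders in this congruence, lie in $M_{n+|\beta|-N-1}$. Apply $\sigma_{n+|\beta|-N}$, use (11), and divide by $\ell^\beta$. The result is

$$\sum_{|\gamma|\le N,\ \operatorname{supp}\gamma\subset S}\binom\kappa\gamma\frac{N!}{(N-|\gamma|)!}\,A^{(N-|\gamma|)}(\zeta)\prod_{i\in S}(\zeta-\zeta_i)^{-\gamma_i}=0.\tag{13}$$

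Fix $j\in S$. Let $C=\{i\in S:\zeta_i=\zeta_j\}$ and $\kappa_C=\sum_{i\in C}\kappa_i$. Write $A=A_e(\zeta-\zeta_j)^e+\cdots$, where $A_e\ne0$ and the omitted terms have higher order.

Only indices $\gamma$ supported in $C$ contribute to the coefficient of $(\zeta-\zeta_j)^{e-N}$ in (13). By Vandermonde's identity, that coefficient is

$$N!\sum_{k=0}^N\binom{\kappa_C}{k}\binom{e}{N-k}A_e=N!\binom{\kappa_C+e}{N}A_e.$$

It must vanish, so $\kappa_C+e\in\{0,\dots,N-1\}$. In particular, $\kappa_C\in\mathbb Z$.

*Step 4: Conclusion.* On $S_\mu\cap S_\nu$ we have $\kappa=\nu-\mu$. It remains to show that this set is a union of classes $C$.

Let $i\in S_\mu\cap S_\nu$, and let $j\in S$ lie outside $S_\mu$. Lemma 3 provides an $S_\mu$-polynomial $P\in\mathfrak p$ with $\bar P_i\ne0$, and of course $P_j=0$. There is also $Q\in\mathfrak p$ with $\bar Q_j\ne0$. Then $\bar P_i\bar Q_j\ne\bar P_j\bar Q_i$, so (c) gives $\zeta_i\ne\zeta_j$. The same argument applies if $j$ lies outside $S_\nu$, because $\mathfrak p=\mathfrak p_{\omega'}$. □

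## 3. Weak Bessel Equations

Put $\varpi=s_1\cdots s_d$ and $\partial=\partial_1\cdots\partial_d$.

**Definition 5.** For $g\in C(\overline\Omega)$ and $\mu\in\,]-1,\infty[^d$, consider the ideals

$$\mathfrak a_\mu(g)=\{P\in\mathbb R[s]:\langle g,P(B^\mu)\psi\rangle_\mu=0\text{ for all }\psi\in\mathscr D\},$$

$$\mathfrak b_\mu(g)=\{P\in\mathbb R[s]:\varpi^mP\in\mathfrak a_\mu(g)\text{ for some }m\in\mathbb N\}.$$

A polynomial is *$H$-homogeneous* if it is nonzero and any two of its exponents differ by an element of $L(H)$. We denote by $\mathscr E(f,H)$ the set of all $\mu\in\,]-1,\infty[^d$ for which $\mathfrak a_\mu(f)$ contains an $H$-homogeneous polynomial.

The test functions need not vanish on the boundary of $\Omega$. This will be used in proving Theorem 9(i).

**Proposition 6.** *Let $f\in C(\overline\Omega)$, $\mu\in\,]-1/2,\infty[^d$, and $c>0$. Then $\mathscr S_\mu(f,H)$ is dense in $C([0,c]^d)$ if, and only if, $\mu\notin\mathscr E(f,H)$.*

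*Proof.* We omit the index $\mu$ from $B$, $T$, and the pairing. Suppose that density fails. Since $T_y(\lambda_rf)(x)=(T_{ry}f)(rx)$, there is a nonzero signed measure $\varrho$ on $[0,c]^d$ such that

$$\int(T_yf)(rx)\,d\varrho(x)=0\qquad(y\in\Omega,\ r\in H).$$

Pairing in $y$ with $\psi\in\mathscr D$ gives $\int\langle f,T_{rx}\psi\rangle\,d\varrho(x)=0$.

Put $c_\alpha=b_\alpha\int x^{2\alpha}d\varrho$. By the Stone–Weierstrass theorem, $c_{\alpha_0}\ne0$ for some $\alpha_0$. Take a contraction $h\in H$, let $h_*=\max_ih_i$, and choose $n$ with $h_*^n<h^{\alpha_0}$. Replacing $r$ by $rh^k$ and using (5), we find

$$\sum_{|\alpha|<n}c_\alpha r^{2\alpha}h^{2k\alpha}\langle f,B^\alpha\psi\rangle=O(h_*^{2nk})\qquad(k\to\infty).$$

The left side is a finite combination of geometric sequences in $k$. The total coefficient of each ratio larger than $h_*^{2n}$ must vanish. Moreover, $h^\alpha=h^{\alpha_0}$ implies $|\alpha|<n$. Therefore

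$$\sum_{h^\alpha=h^{\alpha_0}}c_\alpha r^{2\alpha}\langle f,B^\alpha\psi\rangle=0\qquad(r\in H).$$

Distinct characters of $H$ are linearly independent. It follows that the $H$-homogeneous polynomial $\sum_{\alpha-\alpha_0\in L(H)}c_\alpha s^\alpha$ belongs to $\mathfrak a_\mu(f)$.

Conversely, let $P\in\mathfrak a_\mu(f)$ be $H$-homogeneous. A change of variables gives $P\in\mathfrak a_\mu(\lambda_rf)$ for $r\in H$. Hence

$$\langle T_y\lambda_rf,P(B)\psi\rangle=\langle\lambda_rf,P(B)T_y\psi\rangle=0\qquad(\psi\in\mathscr D).$$

Choose $\psi$ supported where $x\in[0,c[^d$ and equal to $t^{\alpha_0}$ near the origin, where $s^{\alpha_0}$ occurs in $P$. Then $(P(B)\psi)(0)\ne0$. So $(P(B)\psi)\,t^\mu dt$ is a nonzero measure on the cube that annihilates every network. □

**Lemma 7.** *Let $g\in C(\overline\Omega)$ and $\mu\in\,]-1,\infty[^d$.*

(i) *$g\in\pi_d$ if, and only if, $\partial^mg=0$ in the distributional sense on $\Omega$ for some $m$.*

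(ii) *If $g\in\pi_d$, then $\varpi^m\in\mathfrak a_\mu(g)$ for some $m$.*

(iii) *If $P\in\mathfrak b_\mu(g)$, then $\partial^mP(B^\mu)g=0$ in the distributional sense on $\Omega$ for some $m$.*

*Proof.* The "only if" part of (i) is clear. For the converse, let $I_i$ denote Lagrange interpolation in $t_i$ at the points $1,\dots,m$. If $g$ is smooth and $\partial^mg=0$, the remainder formula gives $\prod_i(1-I_i)g=0$.

The same identity follows for continuous $g$ by applying it to $\int g(t+\varepsilon y)\chi(y)\,dy$, where $\chi\in C_c^\infty(\Omega)$ has integral one, and letting $\varepsilon\to0+$. Expanding the product shows that $g\in\pi_d$.

Part (ii) follows by integrating by parts in $t_i$, since $(B_i^\mu)^mt_i^k=0$ for $m>k$.

For (iii), let $\varpi^mP\in\mathfrak a_\mu(g)$. We use the identity

$$(B_i^\mu)^m=t_i^{-\mu_i}\partial_i^m\,t_i^{\mu_i+m}\partial_i^m,$$

which can be checked on powers of $t_i$. Given $\eta\in C_c^\infty(\Omega)$, repeated integration from $+\infty$ in each variable produces $\psi\in\mathscr D$ with $\partial^m\psi=\eta\prod_it_i^{-\mu_i-m}$. Then $\varpi(B^\mu)^m\psi=t^{-\mu}\partial^m\eta$, and so

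$$\langle g,P(B^\mu)(t^{-\mu}\partial^m\eta)\rangle_\mu=0.$$

By the symmetry of $B_i^\mu$, this is the assertion. □

Let $V_ig$ be the primitive of $g$ in $t_i$ that vanishes at $t_i=0$.

**Lemma 8.** *Let $g\in C(\overline\Omega)$, $\mu\in\,]-1,\infty[^d$, and $P\in\mathfrak b_\mu(g)$.*

(i) *$P^3\in\mathfrak b_\mu(t_ig)$ and $P^2\in\mathfrak b_\mu(V_ig)$.*

(ii) *If $\partial_ig\in C(\overline\Omega)$ and $(\theta_i-a)g\in\pi_d$ for some $a\in\mathbb R$, then $s_iP_i\in\mathfrak b_\mu(g)$.*

*Proof.* Again we omit $\mu$ from $B$ and the pairing. Take $R=\varpi^mP\in\mathfrak a_\mu(g)$. On $\mathscr D$ we have

$$[R(B),\theta_i]=(s_iR_i)(B),\qquad[B_i,t_i]=2\theta_i+\mu_i+1.\tag{14}$$

Thus two successive commutators with $R(B)$ annihilate $\theta_i$, and three annihilate $t_i$. It follows that $\theta_iR(B)^2$ and $t_iR(B)^3$ both map $\mathscr D$ into $R(B)\mathscr D$.

The second of these facts gives $R^3\in\mathfrak a_\mu(t_ig)$. The first, together with the identity $\langle V_ig,B_i\eta\rangle=-\langle g,\theta_i\eta\rangle$ for $\eta\in\mathscr D$, gives $s_iR^2\in\mathfrak a_\mu(V_ig)$. This proves (i).

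For (ii), put $\tilde g=(\theta_i-a)g$ and $\Theta=\theta_i+\mu_i+1+a$. Integration by parts gives $\langle g,\Theta\eta\rangle=-\langle\tilde g,\eta\rangle$. By Lemma 7(ii), we may increase $m$ so that $R\in\mathfrak a_\mu(\tilde g)$. Then (14) yields

$$\langle g,(s_iR_i)(B)\psi\rangle=\langle g,R(B)\Theta\psi\rangle+\langle\tilde g,R(B)\psi\rangle=0\qquad(\psi\in\mathscr D).$$

Since $s_iR_i=\varpi^m(mP+s_iP_i)$, the conclusion follows. □

## 4. Nonpolynomiality of the Kernel Function

Let $\mathscr M$ be the space of distributions on $\Omega$, modulo those annihilated by some power of $\partial$. The operators $t_i$ and $\partial_i$ act on $\mathscr M$. Each $\partial_i$ is injective on $\mathscr M$ by construction, and it is surjective because $\Omega$ is a product of intervals.

Put $u_i=\partial_i^{-1}$. On classes of functions in $C(\overline\Omega)$, this operator is induced by $V_i$. From $[\partial_i,t_i]=1$ we obtain

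$$t_iu_i^k=u_i^kt_i+ku_i^{k+1}\quad(k\in\mathbb Z),\qquad\theta_iu_i=u_i(\theta_i+1).\tag{15}$$

By (3) and (15), $[B_i^0,u_j]=\delta_{ij}$ and $B_i^\omega=B_i^0+\omega_iu_i^{-1}$. Hence $\mathscr M$ is an $\mathscr A$-module, and the notation of Section 2 agrees with (3). By Lemma 7(i), the class $[f]$ of $f\in C(\overline\Omega)$ is zero exactly when $f\in\pi_d$.

**Theorem 9.** *Let $f\in C(\overline\Omega)\setminus\pi_d$. To each $\mu\in\mathscr E(f,H)$ one can assign a set $S(\mu)\subset[d]$ so that, for all $\mu,\nu\in\mathscr E(f,H)$:*

(i) *$S(\mu)$ contains the support of a nonzero vector of $L(H)$;*

(ii) *$\sum_{i\in S(\mu)\cap S(\nu)}(\mu_i-\nu_i)\in\mathbb Z$;*

(iii) *if $\mu$ and $\nu$ agree on $S(\mu)$, then $S(\mu)\subset S(\nu)$.*

*Proof.* There are finitely many choices for each $S(\mu)$, and each condition involves at most two orders. By Tychonoff's theorem, it suffices to treat a finite subset of $\mathscr E(f,H)$.

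Let $\Lambda$ be a finite product set containing that subset. Proposition 2 provides a $\Lambda$-uniform submodule $M$ of $\mathscr A[f]$. Set $S(\mu)=S_\mu$. Then (ii) is Theorem 4, and (iii) is Lemma 3(ii).

To prove (i), fix $\mu$ in the subset and an $H$-homogeneous $P\in\mathfrak a_\mu(f)$. Put $Z=\{i:s_i\in\mathfrak p_\mu\}$. We first find an $H$-homogeneous element of $\mathfrak p_\mu$ that involves none of the variables $s_i$ with $i\in Z$.

By Definition 1(ii), some nonzero $F\in M$ is annihilated by $\mathfrak p_\mu$ itself. For $i\in Z$ we have $B_i^\mu F=0$, so (3) gives $\theta_iF=-\mu_iF$.

By (15), every element of $\mathscr A$ acts on $\mathscr M$ as a linear combination of operators $u^\gamma t^\alpha$, with $\gamma\in\mathbb Z^d$ and $\alpha\in\mathbb Z_+^d$. So, for large $\beta$, we have $u^\beta F=[g]$, where $g$ is a linear combination of functions $V^\gamma(t^\alpha f)$ with all $\gamma_i\ge1$. In particular, $[g]\neq0$, and $g$ and all $\partial_ig$ are continuous on $\overline\Omega$. From (15) and Lemma 7(i),

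$$(\theta_i+\mu_i-\beta_i)g\in\pi_d\qquad(i\in Z).$$

By Lemma 8(i), the ideal $\mathfrak b_\mu(g)$ contains a power $P^N$, which is again $H$-homogeneous. By Lemma 8(ii), this ideal is stable under $s_i\,\partial/\partial s_i$ for every $i\in Z$. It therefore contains each term of the expansion of $P^N$ in the variables $s_i$ with $i\in Z$.

By its definition, $\mathfrak b_\mu(g)$ allows monomial factors to be cancelled. It thus contains an $H$-homogeneous polynomial $Q$ that involves none of these variables. Lemma 7(iii) gives $Q(B^\mu)[g]=0$, and hence $Q\in\mathfrak p_\mu$.

Now expand $Q$ in the variables outside $S_\mu$, and take a nonzero coefficient $\tilde Q$. It is $H$-homogeneous, involves only variables indexed by $S_\mu\setminus Z$, and belongs to $\mathfrak p_\mu$ by Lemma 3(i). The prime ideal $\mathfrak p_\mu$ contains none of those variables, so $\tilde Q$ has at least two terms. The difference of two of its exponents is a nonzero vector of $L(H)$ supported in $S_\mu$. □

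**Theorem 10.** *Let $H$ be a subgroup of $\Omega$ containing a contraction.*

(i) *Let $\mu^1,\dots,\mu^n\in\,]-1/2,\infty[^d$ be pairwise nonresonant, with $n>\delta(H)$, and let $f\in C(\overline\Omega)$. Then at least one of these orders is universal for $f$ if, and only if, $f\notin\pi_d$.*

(ii) *Given any $n\le\delta(H)$ orders in $]-1/2,\infty[^d$, there is a bounded smooth $f\notin\pi_d$ for which all of them are exceptional.*

*Proof.* (i) If $f\in\pi_d$, then $\mathfrak a_\mu(f)$ contains a monomial for every $\mu$, by Lemma 7(ii). So every order is exceptional, by Proposition 6.

Suppose that $f\notin\pi_d$ and that all the $\mu^k$ are exceptional. By Proposition 6 they belong to $\mathscr E(f,H)$. Theorem 9(ii) and (7) show that the sets $S(\mu^k)$ are pairwise disjoint. Theorem 9(i) then gives $n\le\delta(H)$, a contradiction.

(ii) Denote the orders by $\mu^1,\dots,\mu^n$, and choose nonzero $\gamma^1,\dots,\gamma^n\in L(H)$ with disjoint supports. Let

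$$j_a(x)=2^a\Gamma(a+1)x^{-a}J_a(x)$$

be the normalized Bessel function. Define $f(x)=\prod_if_i(x_i)$, where $f_i=j_{\mu_i^k}$ if $i\in\operatorname{supp}\gamma^k$, and $f_i(x)=e^{-x^2}$ for the remaining indices.

Each factor is bounded and is a nonpolynomial entire function of $t_i$. Hence $\partial^mf\ne0$ for all $m$, and $f\notin\pi_d$.

For $i\in\operatorname{supp}\gamma^k$ we have $B_i^{\mu^k}f=-f$. Write $\gamma^k=\gamma^k_+-\gamma^k_-$ in terms of its positive and negative parts. Then the $H$-homogeneous polynomial $(-s)^{\gamma^k_+}-(-s)^{\gamma^k_-}$ belongs to $\mathfrak a_{\mu^k}(f)$. By Proposition 6, $\mu^k$ is exceptional. □

**Corollary 11.** *Let $H=H_0$ and $f\in C(\overline\Omega)\setminus\pi_d$.*

(i) *Every open interval of length $1/d$ contains at most $\lfloor d/2\rfloor$ numbers $m>-1/2$ for which $(m,\dots,m)$ is exceptional.*

(ii) *There are real numbers $a_S$, indexed by the sets $S\subset[d]$ with $|S|\ge2$, such that every exceptional order satisfies*
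$$\sum_{i\in S}\mu_i\in a_S+\mathbb Z\tag{16}$$
*for some such $S$. In particular, for every $\mu\in\,]-1/2,\infty[^d$, the order $\mu+(\varepsilon,\dots,\varepsilon)$ is universal for all sufficiently small $\varepsilon\ne0$.*

*Proof.* If $0<|m-m'|<1/d$, then $(m,\dots,m)$ and $(m',\dots,m')$ are nonresonant. So (i) follows from Theorem 10.

By Theorem 9(i), $|S(\mu)|\ge2$. By Theorem 9(ii), all orders with $S(\mu)=S$ have the same sum $\sum_{i\in S}\mu_i$ modulo $\mathbb Z$. This gives (16). The hyperplanes in (16) form a locally finite family and are transversal to $(1,\dots,1)$, which proves the last assertion. □

Finally, we return to ordinary translations. For $n\in\mathbb N^d$, define the block-radial kernel

$$K_n(X)=f(|X_1|,\dots,|X_d|)\qquad(X\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_d}).$$

**Corollary 12.** *Let $f\in C(\overline\Omega)\setminus\pi_d$. For every $n\in\mathbb N^d$ there is $\epsilon\in\{0,1\}^d$ such that $K_{n+\epsilon}$ is universal for the networks (1). If $d=2$, then $n_1+n_2$ has the same parity for all $n$ such that $K_n$ is not universal.*

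*Proof.* Suppose $K_n$ is not universal. Then a nonzero, compactly supported signed measure $\varrho$ annihilates $X\mapsto K_n(rX-Y)$ for all $r>0$ and all $Y$.

Choose $k$ so that $R(\xi)=\int(X\cdot\xi)^kd\varrho(X)$ is not the zero polynomial. Mollifying in $Y$ and differentiating $k$ times at $r=0$ gives $R(\nabla)K_n=0$ in the sense of distributions.

The kernel $K_n$ is invariant under $O(n_1)\times\dots\times O(n_d)$. The average of $R^2$ over this group is a nonzero homogeneous polynomial $P(|\xi_1|^2,\dots,|\xi_d|^2)$. Hence $P(\Delta_1,\dots,\Delta_d)K_n=0$, where $\Delta_i$ is the Laplacian in $X_i$. Testing against block-radial functions shows that $(n_i/2-1)_{i\in[d]}\in\mathscr E(f,H_0)$.

If $d=2$, every set $S(\mu)$ equals $\{1,2\}$. Theorem 9(ii) then gives the parity assertion.

For general $d$, suppose that all $2^d$ orders $((n_i+\epsilon_i)/2-1)_{i\in[d]}$ belong to $\mathscr E(f,H_0)$. Choose $\mu$ among them with $|S(\mu)|$ minimal, and take $i\in S(\mu)$. Let $\nu$ be obtained from $\mu$ by changing $\epsilon_i$ only.

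Since $\mu_i-\nu_i=\pm1/2$, Theorem 9(ii) forces $i\notin S(\nu)$. Theorem 9(iii) then gives $S(\nu)\subset S(\mu)\setminus\{i\}$, contradicting minimality. □

For example, $\cos|X_1|\cos|X_2|$ is not universal on $\mathbb R\times\mathbb R$. It is therefore universal whenever $n_1+n_2$ is odd.

## 5. Final Remarks

(i) Theorem 10 measures the trade-off between smoothing factors and orders. Suppose the variables are split into blocks of sizes $d_1,\dots,d_k$, and each node has one smoothing factor per block. Then $\delta(H)=\sum_j\lfloor d_j/2\rfloor$. With one factor per variable, $\delta(H)=0$, so every order is universal for every continuous $f\notin\pi_d$. For $d=1$ this recovers the theorem of [8], with no growth assumption.

(ii) Condition (7) cannot be reduced to $\mu_i-\nu_i\notin\mathbb Z$ for all $i$. Take $d=4$, $H=H_0$, and $a,b>0$, and let
$$f(x)=j_a\Big(\sqrt{x_1^2+x_2^2}\Big)\,j_b\Big(\sqrt{x_3^2+x_4^2}\Big).$$
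This kernel is not in $\pi_4$. It is annihilated by $B_1^\mu+B_2^\mu-B_3^\mu-B_4^\mu$ whenever $\mu_1+\mu_2=a-1$ and $\mu_3+\mu_4=b-1$, so it has a two-parameter family of exceptional orders. We do not claim that every resonance in (7) is needed, or that the length $1/d$ in Corollary 11 is optimal.

(iii) The results concern density only and give no bound on the number of nodes. They also leave out networks with a single, fixed smoothing factor, because Proposition 6 uses a contraction in $H$. In that setting any $d$ prescribed orders $\mu^1,\dots,\mu^d$ can fail simultaneously, as the kernel $\prod_kj_{\mu_k^k}(x_k)$ shows. We do not know whether $d+1$ pairwise nonresonant orders always suffice there.
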